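\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\cQ}{{\mathcal Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\size}{size}

\begin{document}
\title{Momentum Evades Saddle Points in Polynomial Time Without Injected Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomly initialized gradient descent can need exponentially many iterations to pass a chain of non-degenerate saddle points, and the standard remedy is to inject noise along the way. We prove that momentum is also a remedy. For smooth non-convex functions that satisfy an error bound and take $M$ values at their saddle points, we determine the worst-case convergence time of Polyak's heavy-ball method, started from a random state and never perturbed. Up to polynomial factors it equals $\nu^M$, where the explicit base $\nu$ tends to one as the momentum parameter $\beta$ tends to one. With $1-\beta$ of order $M^{-2}$, the method reaches a local minimizer in a number of iterations that is polynomial in $M$ and in the problem constants, and only logarithmic in the dimension. A variant that halves large velocities has a polynomial bound however many saddle values there are. Gradient descent, with or without bounded element-wise rescaling, needs exponential time on the same class. The proof combines the conformally symplectic structure of the heavy ball with Yomdin's method for bounding the length of iterated curves.
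\end{abstract}

\section{Introduction}
We are interested in the number of gradient evaluations that a simple dynamical system needs to find a local solution of
\begin{equation}\label{eq:prob}
\min_{x\in\bR^n} f(x),
\end{equation}
when $f$ is smooth and has many saddle points.

Control theory has approached this question by normalizing the gradient flow, which gives convergence in finite time \cite{cortes} or in fixed time \cite{garg}. Murray, Swenson and Kar \cite{murray} showed that the normalized flow leaves a non-degenerate saddle point quickly, and derived a global bound that is exponential in $n$. Baranwal, Budhraja, Raj and Hota \cite{genflow} introduced GenFlow, which normalizes each coordinate separately. They bounded the time it spends near one non-degenerate saddle point, provided that it does not converge to that point. They also observed that a momentum variant escapes fastest in experiments, and left iteration bounds for the discretized schemes to future work.

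Time in a flow can be rescaled at will, but a count of iterations cannot, and in discrete time the known results are less favorable. Gradient descent avoids strict saddle points from almost every initial point \cite{lee,musat}. Yet Du et al.\ \cite{du} showed that it can take exponentially long to do so. While the iterate waits at one saddle point, it is pressed against the stable manifold of the next, and the waiting times grow geometrically. General polynomial bounds have therefore relied on fresh randomness during the run \cite{ge,levy,jin17,jin18,dragomir} or on the Hessian \cite{cubic}; see \cite{mudrik} for a recent Hessian-based flow. Without such devices, polynomial bounds are known for special models such as phase retrieval \cite{chen}.

For the heavy-ball method \cite{polyak} and its relatives, almost sure avoidance was proved in \cite{oneill,sun}. Escape from a single saddle point was analyzed in \cite{oneill,dixit}, in terms of the unstable component with which the iterate arrives. The main difficulty is to control this component after an arbitrary history. To our knowledge, it was not known whether any unperturbed momentum method is free of the exponential slowdown.

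\subsection{Statement of Contributions}
We show that the heavy ball with little friction is free of it, and we identify how little is required. Only the initial position and velocity are random.
\begin{enumerate}
\item \textbf{Polynomial-time convergence without noise:} If $f$ takes $M$ values at its saddle points, the heavy ball converges within $\nu^M$ times a polynomial number of iterations (Theorem~\ref{thm:main}). The factor $\nu^M$ is bounded when $1-\beta$ is of order $M^{-2}$. The dimension enters only through $\log n$, and the number of saddle points may be infinite.
\item \textbf{Arbitrarily many saddle values:} If the velocity is halved whenever it exceeds a threshold, the dependence on $M$ disappears (Theorem~\ref{thm:brake}). Both results survive, with polynomial dependence on $n$, when the Hessian is only Lipschitz (Theorem~\ref{thm:lip}).
\item \textbf{The exact exponential rate:} The factor $\nu^M$ is attained in dimension one (Theorem~\ref{thm:sharp}). Thus no high-dimensional landscape in the class produces a larger base.
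\item \textbf{Separation from rescaled gradient descent:} On functions of the same class, gradient descent with bounded element-wise rescaling needs exponentially many iterations (Theorem~\ref{thm:gd}).
\end{enumerate}

Our polynomials have high degree, and perturbed methods \cite{jin17,jin18} remain much faster. The new conclusion is that perturbations are not needed for polynomial time.

The proof joins two existing ideas. The first is that linear friction rescales the symplectic form, so that rates of expansion and contraction come in pairs \cite{dressler}; for the heavy-ball method this structure was pointed out in \cite{franca}. The second is Yomdin's reparametrization method \cite{yomdin}, of which we prove the version that we need, with constants independent of $n$.

\subsection{Technical Preliminaries}
\subsubsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of matrices and multilinear maps. The set of critical points of $f$ is $Z$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. An interval $[k_0,k_1)$ of indices consists of integers.

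\subsubsection{Background and Preliminary Results}
\begin{assumption}\label{as:smooth}
The function $f\in C^\infty(\bR^n,\bR)$ is bounded below, and there are $L,R>0$ such that $\|D^{j+2}f(x)\|\le L\,(j!)^2R^{-j}$ for all $x$ and all $j\ge0$.
\end{assumption}
This Gevrey condition admits uniformly analytic functions as well as the usual smooth cutoffs.

\begin{assumption}\label{as:land}
The set $Z$ is nonempty, and there are $0<\mu\le\gamma\le L$ such that
\begin{equation}\label{eq:eb}
\|\nabla f(x)\|\ge\mu\min\{\dist(x,Z),R\}\qquad\text{for all }x.
\end{equation}
Every $x\in Z$ is either a local minimizer or satisfies $\lambda_{\min}(D^2f(x))\le-\gamma$. In the second case we call $x$ a saddle point. We put $\kappa=L/\mu$.
\end{assumption}
Inequality \eqref{eq:eb} is an error bound in the sense of Luo and Tseng \cite{luo}. It allows manifolds of critical points. It also holds for the strongly Morse functions of \cite{mei}, whose Hessian eigenvalues have modulus at least $\mu_0$ wherever $\|\nabla f\|\le g_0$. For these, the Newton--Kantorovich theorem gives $\mu=\min\{g_0/R,\mu_0^2/(2L)\}$, and $\gamma=\mu_0$.

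\begin{definition}[Settling time]
If a sequence $(x_k)$ converges to a local minimizer $x_\infty$, then $T_\varepsilon$ is the least $T$ such that $\|x_k-x_\infty\|\le\varepsilon$ for all $k\ge T$. Otherwise $T_\varepsilon=\infty$.
\end{definition}

\begin{lemma}[A.~A.~Markov; see \cite{borwein}]\label{lem:markov}
A polynomial $\Pi:\bR\to\bR^m$ of degree at most $q$ satisfies $\max_{[-1,1]}\|\Pi'\|\le q^2\max_{[-1,1]}\|\Pi\|$.
\end{lemma}
The vector case follows from the scalar case by taking inner products with unit vectors.

\section{Polynomial-Time Convergence of the Heavy Ball}
Fix $\beta\in[0.9,1)$, and put $\theta=1-\beta$ and $h=\sqrt\theta\le1/3$. The heavy-ball method is
\begin{equation}\label{eq:hb}
x_{k+1}=x_k+\beta(x_k-x_{k-1})-\frac{\theta}{L}\nabla f(x_k).
\end{equation}
It takes steps of size $1/L$ along an exponential moving average of the gradients. Smaller steps are covered by enlarging $L$. With $v_k=(x_k-x_{k-1})/h$, it reads
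\begin{equation}\label{eq:xv}
v_{k+1}=\beta v_k-\frac hL\nabla f(x_k),\qquad x_{k+1}=x_k+hv_{k+1}.
\end{equation}
The initial state $(x_0,v_0)$ is uniform on an axis-parallel cube $\cQ\subset\bR^{2n}$ of half-side $r\le R$. Let $\Delta\ge1$ satisfy
\[
f(x)-\inf f+\tfrac L2\|v\|^2\le\Delta LR^2\qquad\text{on }\cQ.
\]
For a cube centered at $(\bar x,0)$ with $r\le R/\sqrt n$, one can take $\Delta=2+2(f(\bar x)-\inf f)/(LR^2)$.

Along a direction of curvature $-\gamma$, the multipliers of \eqref{eq:hb} are the roots $z_-<1<z_+$ of $z^2-(1+\beta+\theta\gamma/L)z+\beta$. Define
\begin{equation}\label{eq:nu}
\lambda=\log z_+,\qquad \nu=\frac{\log(1/z_-)}{\log z_+}=1+\frac{\log(1/\beta)}{\lambda}.
\end{equation}
The numbers $a=z_+-1$ and $b=1-z_-$ satisfy
\begin{equation}\label{eq:ab}
ab=\theta\gamma/L,\qquad b-a=\theta(1-\gamma/L)\ge0 .
\end{equation}
Hence $\theta\gamma/L\le a\le\sqrt{\theta\gamma/L}$ and $3a/4\le\lambda\le a$. If $\theta\le\gamma/L$, then $b\le2\sqrt{\theta\gamma/L}$, so that $a\ge\frac12\sqrt{\theta\gamma/L}$ and
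\begin{equation}\label{eq:nubound}
\sqrt{\theta L/\gamma}\;\le\;\nu-1\;\le\;3\sqrt{\theta L/\gamma}.
\end{equation}

\begin{theorem}[Settling Time of the Heavy Ball]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:land} hold, and suppose that $f$ takes at most $M\ge1$ distinct values at its saddle points. Let $p\in(0,1)$ and $\varepsilon\in(0,R]$. With probability at least $1-p$, the iterates \eqref{eq:hb} converge to a local minimizer, and
\begin{equation}\label{eq:main}
T_\varepsilon\le C\,\nu^M\,\frac M\lambda\Big(P+\log\frac{nR}{rp}\Big)+\frac{32\kappa^2}{\theta}\log\frac R\varepsilon,
\qquad P=\frac{\Delta\kappa^8M^2}{\theta^2\lambda^2}\log^2\frac{M\kappa}{\theta}.
\end{equation}
In particular, for $\theta=\min\{0.1,\gamma/(LM^2)\}$ we have $\nu^M\le e^3$ and
\[
T_\varepsilon\le\operatorname{poly}(M,\Delta,\kappa)\,\log\frac{2nR^2}{rp\varepsilon}.
\]
\end{theorem}

\begin{remark}
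Some randomness is needed, because \eqref{eq:hb} never moves if it starts at rest at a saddle point. More generally, deterministic methods can need a number of queries proportional to $n$ to get past one saddle point \cite[Sec.~9.2]{dragomir}. By \eqref{eq:main}, an exponentially small cube is enough for a polynomial bound.
\end{remark}

\subsection{Arbitrarily Many Saddle Values via Braking}
With little friction, the ball can roll from one saddle point to another at almost the same height. This is why $M$ appears in Theorem~\ref{thm:main}. We can prevent it by damping strongly at high speed only. The \emph{braked heavy ball} is \eqref{eq:xv} with $\beta$ replaced by
\begin{equation}\label{eq:brake}
\beta_k=\begin{cases}\beta,&\|v_k\|\le R/(100\kappa^3),\\ \beta/2,&\text{otherwise},\end{cases}
\end{equation}
and with $h$ unchanged. The rule resembles the superlinear damping of \cite{genflow} and the restarts of \cite{lilin}. We halve the velocity instead of resetting it, so that each branch of the iteration is invertible.

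\begin{theorem}[Settling Time of the Braked Heavy Ball]\label{thm:brake}
Let Assumptions~\ref{as:smooth} and~\ref{as:land} hold, with no restriction on the number of critical values. With probability at least $1-p$, the braked heavy ball satisfies \eqref{eq:main} with $M=\lceil10^5\Delta\kappa^6\rceil$. In particular, for $\theta=\gamma/(LM^2)$,
\[
T_\varepsilon\le\operatorname{poly}(\Delta,\kappa)\,\log\frac{2nR^2}{rp\varepsilon}.
\]
\end{theorem}

\subsection{Functions with Lipschitz Hessian}
The higher derivatives in Assumption~\ref{as:smooth} serve only to remove the polynomial dependence on $n$.

\begin{theorem}[Finite Smoothness]\label{thm:lip}
Let $f\in C^2(\bR^n,\bR)$ be bounded below, let $\|D^2f\|\le L$, let $D^2f$ be $(L/R)$-Lipschitz, and let Assumption~\ref{as:land} hold. Consider either \eqref{eq:hb} with $M$ as in Theorem~\ref{thm:main}, or the braked method with $M$ as in Theorem~\ref{thm:brake}. If $\theta\le\gamma/(Ln^2M^2)$, then with probability at least $1-p$ the time $T_\varepsilon$ is bounded by a fixed polynomial in $n$, $M$, $\Delta$, $\kappa$, $1/\theta$ and $\log(2R^2/(rp\varepsilon))$.
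\end{theorem}
\begin{proof}
See Appendix~\ref{app:lip}.
\end{proof}

\section{Saddle Point Evasion Without Noise}\label{sec:proof}
We prove Theorems~\ref{thm:main} and~\ref{thm:brake} together. A long stay near a saddle point stretches some tangent vector exponentially. On the other hand, the Jacobian with respect to the initial state is, for most initial states, not exponentially large. The stretched vector must therefore have been contracted earlier, and the symplectic structure limits that contraction to about $\beta^k$ in $k$ steps.

Replacing $f(x)$ by $f(Rx)/(LR^2)$, we assume $L=R=1$ in this section and in Appendices~\ref{app:itin}--\ref{app:lip}. Thus $\mu=1/\kappa$, and the Hessian is $1$-Lipschitz. Write
\[
X_k=(x_k,v_k),\qquad g_k=\nabla f(x_k),\qquad e_k=\big(\|g_k\|^2+\|v_k\|^2\big)^{1/2}.
\]
Put $s=\mu^3/100$, which is the braking threshold, and $\alpha=\theta\mu^2/16$. For a parameter $0<\delta\le\alpha^4/50$, define
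\begin{equation}\label{eq:N}
\zeta=\frac{\theta\delta^2}{32},\qquad N=\Big\lceil\Big(1+\frac{2\Delta}{\theta s^2}\Big)\Big(4+\frac3\alpha\log\frac1\zeta\Big)\Big\rceil .
\end{equation}
The first lemma says that every orbit is almost at rest except during $N$ steps.

\begin{lemma}[Structure of an orbit]\label{lem:itin}
For every orbit that starts in $\cQ$, all but at most $N$ indices lie in disjoint intervals, called windows. Each window is of saddle type or of minimum type, and the following hold.
\begin{enumerate}
\item[(i)] In a window $e_k\le\delta\le s$, so no braking occurs there.
\item[(ii)] There are at most $M$ windows of saddle type.
\item[(iii)] If a window of minimum type starts at $k_0$, then $x_k$ converges to a local minimizer $x_\infty$, and $\|x_k-x_\infty\|\le e^{-\alpha(k-k_0)/2}$ for $k\ge k_0$.
\item[(iv)] If a nonempty finite interval $[k_0,k_1)$ lies in a window of saddle type, there is a saddle point $\pi$ with $\sum_{k_0\le k<k_1}\|x_k-\pi\|\le\alpha^2$.
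\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:itin}.
\end{proof}

Let $\Phi_0$ be the map \eqref{eq:xv} on $\bR^{2n}$, and let $\Phi_1(x,v)=\Phi_0(x,v/2)$ be its braked version. Then
\[
D\Phi_0(x,v)=A(D^2f(x)),\qquad A(H)=\begin{pmatrix}I&hI\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-hH&I\end{pmatrix}\begin{pmatrix}I&0\\0&\beta I\end{pmatrix}.
\]
We have $\|D\Phi_i\|\le(1+h)^2\le2$ and $\|A(H)-A(H')\|\le\|H-H'\|$. Let $J_k$ be the product of the Jacobians of the maps used in the first $k$ steps of an orbit.

The first two factors of $A(H)$ preserve the standard symplectic matrix $\Omega$, because $H$ is symmetric. The last factor multiplies it by $\beta$. Hence $J_k^\top\Omega J_k=2^{-m}\beta^k\Omega$, where $m\le N$ is the number of braked steps. Solving for $J_k^{-1}$ and using that $\Omega$ is orthogonal, we obtain
\begin{equation}\label{eq:pair}
\|J_k^{-1}\|\le2^N\beta^{-k}\|J_k\|.
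\end{equation}

\begin{lemma}[Stretching near a saddle point]\label{lem:stretch}
For each saddle point $\pi$ there is a unit vector $\xi\in\bR^{2n}$ such that
\[
\|A(H_{\tau-1})\cdots A(H_0)\xi\|\ge\tfrac12e^{\lambda\tau}\qquad\text{whenever}\qquad\sum_{j<\tau}\|H_j-D^2f(\pi)\|\le4\alpha^2 .
\]
\end{lemma}
\begin{proof}
The matrix $A=A(D^2f(\pi))$ is an orthogonal direct sum of $2\times2$ blocks. The block belonging to a Hessian eigenvalue $t$ has determinant $\beta$ and trace $1+\beta-\theta t>0$. So the spectral radius $z$ of $A$ is an eigenvalue, and $z\ge z_+\ge1+16\alpha$. Let $\xi$ be a real unit eigenvector for $z$.

If a block $B$ has eigenvalues $|z_1|\le|z_2|$, then $|z_1|\le1$ and
\[
B^j=z_1^jI+(B-z_1I)\sum_{i<j}z_1^iz_2^{j-1-i}.
\]
Therefore $\|A^j\|\le1+3z^j/(z-1)\le z^j/(4\alpha)$. Expand the product in the differences $A(H_j)-A$. This gives
\[
\|A(H_{\tau-1})\cdots A(H_0)-A^\tau\|\le\frac{z^\tau}{4\alpha}\Big(\exp\frac{4\alpha^2}{4\alpha}-1\Big)\le\frac{z^\tau}2 .
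\]
Since $\|A^\tau\xi\|=z^\tau$, the claim follows.
\end{proof}

The next lemma is the only place where derivatives of high order are used.

\begin{lemma}[Average sensitivity]\label{lem:sens}
Let $q\ge4$ be an integer, let $\sigma=q^{-1}\log(2q^6)$, and suppose also that $\delta\le3^{-q}/(2q)$. Then
\[
\mathbb E\|J_k\|\le\frac{4n}r\,6^{q(N+1)}e^{\sigma k}\qquad\text{for all }k\ge0.
\]
\end{lemma}
\begin{proof}
We follow the method of \cite{yomdin}. For a smooth curve $\Gamma:[-1,1]\to\bR^{2n}$, put
\[
\size(\Gamma)=\max_t\sum_{j=1}^q\frac{\|\Gamma^{(j)}(t)\|}{j!}.
\]
A \emph{piece} of $\Gamma$ is its restriction to a subinterval, affinely reparametrized by $[-1,1]$. Cutting $\Gamma$ into $m$ equal pieces divides its $j$th derivative by $m^j$.

\emph{Step 1: One iteration.} Let $\Phi\in\{\Phi_0,\Phi_1\}$. For $2\le i\le q$, Assumption~\ref{as:smooth} gives $\|D^i\Phi\|/i!\le((i-1)!)^2/i!\le q^{i-1}$. Composing Taylor expansions, we find that if $\size(\Gamma)\le1/(2q)$, then
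\[
\size(\Phi\circ\Gamma)\le2\size(\Gamma)+\sum_{i=2}^qq^{i-1}\size(\Gamma)^i\le3\size(\Gamma).
\]
So any composition of at most $q$ such maps sends a curve of size at most $\delta$ to a curve of size at most $3^q\delta$.

\emph{Step 2: A block of $q$ iterations.} Divide the indices into consecutive blocks of length $q$. For a given orbit, call a block \emph{quiet} if all its indices lie in windows, and \emph{active} otherwise. An orbit has at most $N$ active blocks. Let $\Gamma$ be a curve of states at the start of a block, with $\size(\Gamma)\le\delta$.

To follow the orbits for which the block is active, apply each of the $2^q$ possible compositions and cut each image into $3^q$ pieces. This gives $6^q$ curves of size at most $\delta$.

We claim that $q^6$ curves suffice for the orbits for which the block is quiet. On these orbits the composition is $\Phi_0^q$, and each step moves the state by at most $e_k\le\delta$. With $Y=\Phi_0^q\circ\Gamma$, the relevant parameters therefore satisfy
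\[
\|Y(t)-\Gamma(0)\|\le(q+1)\delta.
\]
Cut $Y$ into three equal pieces, and denote one of them again by $Y$. Now $\|Y^{(q)}\|\le q!\,\delta$. The Taylor polynomial $\Pi$ of $Y$ at $0$ of degree $q-1$ thus satisfies
\[
\|(Y-\Pi)^{(j)}\|/j!\le\tbinom qj\delta\le q^j\delta\qquad(0\le j\le q).
\]
The relevant parameters lie in $\{t\in[-1,1]:\|\Pi(t)-\Gamma(0)\|^2\le(q+2)^2\delta^2\}$. This set is defined by one scalar polynomial of degree at most $2q-2$, so it is a union of at most $q$ intervals.

Pass to the piece of $Y$ over one of these intervals, and apply Lemma~\ref{lem:markov} repeatedly to $\Pi-\Gamma(0)$. For this piece we get $\|Y^{(j)}\|/j!\le(q+3)q^{2j}\delta$ for $1\le j\le q$. Cutting it into $2(q+3)q^2$ equal pieces gives curves of size at most $\delta\sum_{j\ge1}2^{-j}=\delta$. The total number of curves is at most $6(q+3)q^3\le q^6$, as claimed.

\emph{Step 3: Lengths.} Fix a coordinate vector $\mathbf e_i\in\bR^{2n}$ and a segment $t\mapsto X+rt\mathbf e_i$, $|t|\le1$, that crosses $\cQ$. Cut it into $\lceil r/\delta\rceil\le2/\delta$ pieces of size at most $\delta$. Let $j=\lfloor k/q\rfloor$. There are at most $2^j$ patterns of quiet and active blocks among the first $j$ blocks.

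Fix a pattern that occurs, and iterate Step~2. We obtain at most $(2/\delta)q^{6j}6^{qN}$ curves of size at most $\delta$. Each is the image of a subinterval of the segment under a fixed composition of $jq$ maps. For every $t$ with this pattern, one of these curves comes from a subinterval containing $t$ and from the composition that the orbit of $t$ actually uses.

In the remaining $k-jq$ steps, each curve gives at most $2^q$ curves, of length at most $2\cdot3^q\delta$. Summing all lengths,
\[
\int_{-1}^1r\|J_k\mathbf e_i\|\,dt\le4\,(2q^6)^j\,6^{q(N+1)}.
\]
Average over the parallel segments, and use $\|J_k\|\le\sum_{i=1}^{2n}\|J_k\mathbf e_i\|$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:brake}]
Choose $q=\lceil C(M/\lambda)\log(M\kappa/\theta)\rceil$ and $\delta=3^{-q}/(2q)$. Recall that $3\theta/(4\kappa)\le\lambda\le1$. For $C$ large enough, we therefore have $\sigma\le\lambda/(8M)$ and $\delta\le\alpha^4/50$. Also $\log(1/\zeta)=O(q)$, so \eqref{eq:N} gives $qN=O(P)$.

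By Lemma~\ref{lem:sens}, the first-moment bound and a union bound over $k$, with probability at least $1-p$,
\begin{equation}\label{eq:event}
\|J_k\|\le e^{B+2\sigma k}\quad\text{for all }k,\qquad B=q(N+1)\log6+\log\frac{8nq}{rp}.
\end{equation}
Here we used $\sum_ke^{-\sigma k}\le2q$. Assume \eqref{eq:event}, and let $[k_0,k_1)$ lie in a window of saddle type. Lemma~\ref{lem:itin}(iv), Lemma~\ref{lem:stretch} and \eqref{eq:pair} give
\[
\tfrac12e^{\lambda(k_1-k_0)}\le\|J_{k_1}J_{k_0}^{-1}\|\le2^N\beta^{-k_0}e^{2B+2\sigma(k_0+k_1)}.
\]
By \eqref{eq:nu}, with $B'=2B+(N+1)\log2$, this reads
\begin{equation}\label{eq:window}
(\lambda-2\sigma)k_1\le(\nu\lambda+2\sigma)k_0+B'.
\end{equation}
Since $\sigma\le\lambda/(8M)$, it follows that $k_1\le\nu(1+1/M)k_0+2B'/\lambda$.

In particular, all windows of saddle type are finite. There are at most $M$ of them, and at most $N$ indices lie outside windows. So there is a window of minimum type, and it starts no later than
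\begin{equation}\label{eq:start}
e\,\nu^M\big(N+2MB'/\lambda\big).
\end{equation}
By Lemma~\ref{lem:itin}(iii), a further $\lceil(2/\alpha)\log(1/\varepsilon)\rceil$ steps suffice. This proves \eqref{eq:main}. The special cases follow from \eqref{eq:nubound}.
\end{proof}

\section{Exponential Lower Bounds}
The factor $\nu^M$ in Theorem~\ref{thm:main} cannot be improved.

\begin{theorem}[Sharpness of the Base]\label{thm:sharp}
There are absolute constants $c_0,C>0$ with the following property. For all $\theta,\gamma\in(0,c_0]$ and all integers $M\ge1$, there are a function $f:\bR\to\bR$ and a square $\cQ$ that satisfy the hypotheses of Theorem~\ref{thm:main} with
\[
L=1,\qquad \mu,R,r\ge(\theta\gamma)^C,\qquad\Delta\le M(\theta\gamma)^{-C},
\]
such that every orbit of \eqref{eq:hb} from $\cQ$ has $T_\varepsilon\ge\nu^M$ for $\varepsilon\le1/8$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
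\end{proof}

In one dimension the saddle points are local maxima. Adding a convex quadratic in further variables turns them into saddles in the usual sense. By \eqref{eq:nubound}, Theorems~\ref{thm:main} and~\ref{thm:sharp} show that for $1-\beta\le\gamma/L\le c_0$ the worst-case settling time is, up to polynomial factors,
\[
\exp\Big(\Theta\big(M\sqrt{(1-\beta)L/\gamma}\,\big)\Big).
\]
The choice of $\beta$ in Theorem~\ref{thm:main} is thus the threshold for polynomial time, up to logarithmic factors.

We next show that bounded rescaling cannot replace momentum. Consider
\begin{equation}\label{eq:gd}
x_{k+1}=x_k-\eta_kD_k\nabla f(x_k),
\end{equation}
where $0\le\eta_k\le1/L$, and $D_k$ is diagonal with entries in $[\vartheta,1]$ for some $\vartheta>0$. Both may depend arbitrarily on $f$ and on the past. The case $\vartheta=1$ covers gradient descent and all its scalar normalizations, with the effective step clipped at $1/L$. The Euler scheme for GenFlow with step $\eta\le1/L$, clipped in the same way in each coordinate, is covered with $\vartheta=\eta L$.

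\begin{theorem}[Rescaled Gradient Descent Is Exponentially Slower]\label{thm:gd}
For each $n$ there is a function on $\bR^n$ that satisfies Assumptions~\ref{as:smooth} and~\ref{as:land} with $L=Cn^2$, $\gamma=1$ and $\mu,R\ge c$, that has $n$ saddle values, and on which every sequence \eqref{eq:gd} with $x_0\in[-1/8,1/8]^n$ has $T_{1/2}\ge(1+2\vartheta)^{n-1}$. On this function, the heavy ball with $\theta=1/(Ln^2)$, started from a fixed small cube centered at the origin, has $T_\varepsilon\le\operatorname{poly}(n)\log(2/(p\varepsilon))$ with probability at least $1-p$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gd}. The function is a variant of the example in \cite{du} that satisfies our assumptions on all of $\bR^n$.
\end{proof}

\section{Conclusion and Future Work}
On smooth landscapes with an error bound, one random initialization is enough to pass every saddle point in polynomial time, provided that the method dissipates slowly near equilibria. For the plain heavy ball we found the exact exponential rate in the number of saddle values, and braking removes the dependence on that number.

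Several questions remain. We have not optimized the polynomial $P$, and we do not know whether an unperturbed method can match the rates of \cite{jin18}. Our proof uses the error bound to obtain exponentially fast slowing down, so it does not cover the larger strict-saddle class of \cite{ge}. It is also open whether the polynomial dependence on $n$ in Theorem~\ref{thm:lip} is necessary, and whether similar bounds hold for GenFlow(M) or Adam, which need not satisfy \eqref{eq:pair}.

\appendices
\section{Proof of Lemma~\ref{lem:itin}}\label{app:itin}
\emph{Step 1: A Lyapunov function.} As in \cite{haraux}, we add a cross term to the energy:
\[
E=f(x)+\tfrac12\|v\|^2,\qquad V=E+\tfrac h8\langle\nabla f(x),v\rangle .
\]
Since $f-\inf f\ge\|\nabla f\|^2/2$ and $|V_k-E_k|\le e_k^2/48$, we have
\begin{equation}\label{eq:Vrange}
e_k^2/4\le V_k-\inf f,\qquad V_0-\inf f\le2\Delta .
\end{equation}
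Consider an unbraked step from $(x,v)$ to $(x',v')$, with gradients $g$ and $g'$. From $hg=\beta v-v'$,
\[
f(x')\le f(x)+\langle\beta v-v',v'\rangle+\tfrac\theta2\|v'\|^2\le f(x)+\tfrac\beta2\|v\|^2-\tfrac12\|v'\|^2 .
\]
So $E'\le E-\theta\|v\|^2/2$. Next, using $h\le1/3$ and $\|v'\|^2\le2\|v\|^2+2\theta\|g\|^2$,
\[
\langle g',v'\rangle-\langle g,v\rangle\le h\|v'\|^2-\theta\langle g,v\rangle-h\|g\|^2\le\tfrac{13}6h\|v\|^2-\tfrac{11}{18}h\|g\|^2 .
\]
Together these give $V'\le V-\frac\theta{14}(\|v\|^2+\|g\|^2)$. Halving the velocity changes $V$ by
\[
-\tfrac38\|v\|^2-\tfrac h{16}\langle g,v\rangle\le-\tfrac14\|v\|^2+\tfrac\theta{128}\|g\|^2 .
\]
Hence every step, braked or not, satisfies
\begin{equation}\label{eq:dec}
V_{k+1}\le V_k-\theta e_k^2/16,
\end{equation}
and a braked step lowers $V$ by at least $s^2/4$.

\emph{Step 2: Nearby critical points.} Two critical points at distance less than $\mu\le\gamma$ are both minimizers or both saddle points, because the Hessian is $1$-Lipschitz. We show that they also have the same value.

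Let $\rho(d)$ be the supremum of $|f(\pi)-f(\pi')|$ over critical points with $\|\pi-\pi'\|\le d$. Then $\rho(d)\le d^2/2$. For $d\le\mu$, the gradient at the midpoint of such a pair has norm at most $d^2/8$. By \eqref{eq:eb}, some critical point lies within $d/8$ of the midpoint. Thus $\rho(d)\le2\rho(5d/8)$. Iterating gives $\rho(d)\le(50/64)^jd^2/2$ for all $j$, so $\rho(d)=0$.

\emph{Step 3: The windows, and proof of (i).} Call $k$ \emph{calm} if $e_k\le4s$. By \eqref{eq:Vrange} and \eqref{eq:dec}, at most $2\Delta/(\theta s^2)$ indices are not calm. For calm $k$, a nearest critical point $\pi_k$ satisfies
\[
\|x_k-\pi_k\|\le\|g_k\|/\mu\le\mu^2/25 .
\]
If $k$ and $k+1$ are both calm, then $\|\pi_{k+1}-\pi_k\|<\mu$. By Step~2, along a maximal run of calm indices the points $\pi_k$ have a common type and a common value $\ell$. Put $u_k=V_k-\ell$ on the run. Then
\[
|u_k|\le\frac{\|g_k\|^2}{2\mu^2}+\frac{\|v_k\|^2}2+\frac{e_k^2}{48}\le\frac{e_k^2}{\mu^2}\le1 .
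\]
So within the run, \eqref{eq:dec} gives
\begin{equation}\label{eq:u}
u_{k+1}\le u_k-\alpha|u_k|.
\end{equation}
The window of the run consists of those $k$ for which both $k$ and $k+1$ belong to the run and $|u_k|,|u_{k+1}|\le\zeta$. It is an interval, since $u_k$ is nonincreasing. We discard it if it is empty, and otherwise give it the type of the run. In it, \eqref{eq:dec} gives $e_k^2\le32\zeta/\theta=\delta^2$, which is (i).

By \eqref{eq:u}, a run has at most $1+\alpha^{-1}\log(1/\zeta)$ indices with $u_k>\zeta$. It has at most $1+2\alpha^{-1}\log(1/\zeta)$ indices with $u_k<-\zeta$. At most one further index of the run is outside its window. Summing over the runs and adding the indices that are not calm gives the bound $N$.

\emph{Step 4: Proof of (ii).} Suppose that two windows have the same value $\ell$. By monotonicity, $|V_k-\ell|\le\zeta$ at all indices between them. These indices are then calm by \eqref{eq:dec}, so the windows coincide. This proves (ii) in the setting of Theorem~\ref{thm:main}.

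For the braked method, let $k'<k''$ lie in windows, and suppose that no braking occurs between them. Then $\|v_k\|\le s$ on $[k',k'']$, and consecutive gradients there differ by at most $hs$. Let $j=\lceil1/h\rceil$, so that $1\le jh\le4/3$. For $k'\le k\le k''-j$ we have
\[
v_{k+j}-v_k=-\theta\sum_{i<j}v_{k+i}-h\sum_{i<j}g_{k+i}.
\]
This gives $jh\|g_k\|\le2s+j\theta s+j^2h^2s/2$, so $\|g_k\|\le3s$. For the remaining $k\in[k',k'']$ we have $\|g_k\|\le\delta+jhs\le3s$. All of $[k',k'']$ is therefore calm, and $k'$ and $k''$ lie in the same window. There are at most $8\Delta/s^2$ braked steps, so there are at most $1+8\Delta/s^2\le10^5\Delta\kappa^6$ windows.

\emph{Step 5: Proof of (iii).} Let $k$ lie in a run of minimum type. Put $d=x_k-\pi_k$ and $H=D^2f(\pi_k)$, so that $0\preceq H\preceq I$. We have $\|Hd-g_k\|\le\|d\|^2/2\le\|g_k\|/50$ and $\|d\|^3\le\|g_k\|^2/25$. Therefore
\[
f(x_k)-\ell\ge\tfrac12\|Hd\|^2-\tfrac16\|d\|^3\ge\tfrac13\|g_k\|^2,
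\]
and hence $u_k\ge e_k^2/4$.

If also $u_k\le\zeta$, then $e_k\le\delta$. Since $e_{k+1}\le(1+h)^2e_k\le2\delta$, the index $k+1$ is calm. By induction the run never ends after $k_0$, and \eqref{eq:u} gives $e_k\le\delta e^{-\alpha(k-k_0)/2}$. Summing the increments $hv_k$ and using $\delta\le\alpha^4/50$ gives the stated convergence. The limit is a critical point and a limit of the minimizers $\pi_k$. By Step~2 it is a local minimizer.

\emph{Step 6: Proof of (iv).} Let $m_k=\min\{k-k_0,k_1-k\}$. Apply \eqref{eq:u} forward from $k_0$ if $u_k\ge0$, and backward from $k_1$ if $u_k<0$. This gives $|u_k|\le\zeta e^{-\alpha m_k/2}$ for $k_0\le k\le k_1$. By \eqref{eq:dec},
\[
e_k\le2\delta e^{-\alpha m_k/4}\qquad(k_0\le k<k_1).
\]
Let $o=\lfloor(k_0+k_1)/2\rfloor$ and $\pi=\pi_o$. Sum the increments between $k$ and $o$, and use $\sum_{j\ge0}e^{-\alpha j/4}\le5/\alpha$. We obtain
\[
\|x_k-\pi\|\le\Big(\frac{10h\delta}\alpha+\frac{2\delta}\mu\Big)e^{-\alpha m_k/4}\le\frac{5\delta}\alpha e^{-\alpha m_k/4}.
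\]
The sum over $k$ is at most $50\delta/\alpha^2\le\alpha^2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lip}}\label{app:lip}
Lemmas~\ref{lem:itin} and~\ref{lem:stretch} use only the present hypotheses. We take $\delta=\alpha^4/50$, and replace Lemma~\ref{lem:sens} by a volume estimate.

For a saddle point $\pi$ and $\tau\ge1$, let $Y(\pi,\tau)$ be the closed set of states whose orbit under $\Phi_0$ satisfies
\[
\sum_{k<\tau}\|x_k-\pi\|\le2\alpha^2,\qquad\|v_k\|\le\delta\quad(k<\tau).
\]
On such an orbit, $X_0,\dots,X_\tau$ lie within $1/2$ of $(\pi,0)$. The difference of two such orbits evolves by matrices $A(H_k)$, where $H_k$ is the average of the Hessian over the segment between their positions. By Lemma~\ref{lem:stretch}, every line parallel to $\xi$ meets $Y(\pi,\tau)$ in a set of diameter at most $2e^{-\lambda\tau}$. So $Y(\pi,\tau)$ has volume at most $2e^{-\lambda\tau}$.

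Fix $k_0<k_1$ and put $\tau=k_1-k_0$. By \eqref{eq:Vrange} and \eqref{eq:dec}, each step moves $x_k$ by at most $\sqrt\Delta$. The saddle point in Lemma~\ref{lem:itin}(iv) therefore lies in a fixed ball of radius $D=1+\sqrt n+k_0\sqrt\Delta$. The saddle points in this ball have an $(\alpha^2/\tau)$-net that consists of at most $(3D\tau/\alpha^2)^n$ saddle points. If $[k_0,k_1)$ lies in a window of saddle type, then $X_{k_0}\in Y(\pi,\tau)$ for some $\pi$ in the net.

At most $(k_0+1)^N$ compositions of $\Phi_0$ and $\Phi_1$ occur in the first $k_0$ steps. Each is a diffeomorphism with Jacobian determinant at least $(2^{-N}\beta^{k_0})^n$. Hence $[k_0,k_1)$ lies in a window of saddle type with probability at most
\[
2e^{-\lambda\tau}\Big(\frac{3D\tau}{\alpha^2}\Big)^n(k_0+1)^N\big(2^N\beta^{-k_0}\big)^n(2r)^{-2n}.
\]
Take a union bound over the pairs for which this is at most $p/(2k_1^3)$. With probability at least $1-p$, every finite interval in a window of saddle type satisfies
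\[
\lambda(k_1-k_0)\le nk_0\log(1/\beta)+B_1\log(2k_1),\qquad B_1=Cn\Big(N+\log\frac{n\Delta}{\alpha rp}\Big).
\]
With $\sigma=\lambda/(8M)$ we have $B_1\log(2k_1)\le2\sigma k_1+B_1\log(B_1/\sigma)$. So \eqref{eq:window} holds with $B'=B_1\log(B_1/\sigma)$ and with $1+n(\nu-1)$ in place of $\nu$. By \eqref{eq:nubound}, $(1+n(\nu-1))^M\le e^3$. We conclude by \eqref{eq:start} and Lemma~\ref{lem:itin}(iii). \hfill$\square$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
We build a row of maxima that are joined by exact heteroclinic connections. Geometric growth of passage times along such connections is classical; see \cite{gaunersdorfer}. To obtain the connections in discrete time, we prescribe an invariant curve and solve for the force, as in \cite{mcmillan}.

Let $a\le b$ be as in \eqref{eq:ab}. Then $a\ge\theta\gamma$, $b-\theta=az_-$ and $b^2\le2\theta(\theta+\gamma)$. In particular, $b$ is as small as we wish if $c_0$ is small.

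\emph{Step 1: The function.} Let $\varphi$ be the probability density proportional to $e^{-1/(1-t^2)}$ on $(-1,1)$, and put $\omega=a/(2(a+b))\in[a,1/4]$. On $[0,1]$, let $w$ be the convolution of $x\mapsto\min\{ax,b(1-x)\}$ with $\omega^{-1}\varphi(\cdot/\omega)$. Then $w$ is concave and $0\le w\le2b\omega$. It equals $ax$ on $[0,1/4]$ and $b(1-x)$ on $[1-\omega,1]$.

Extend $w$ with period one, and put $\psi(x)=x+w(x)$. This is an increasing homeomorphism with slopes in $[z_-,z_+]$, and it fixes the integers. Define
\begin{equation}\label{eq:force}
\theta f'(x)=(1+\beta)x-\psi(x)-\beta\psi^{-1}(x)=\beta w(y)-w(x),\qquad y=\psi^{-1}(x).
\end{equation}
Since $z_+z_-=\beta$ and $ab=\theta\gamma$, we have $f'(x)=-\gamma(x-j)$ whenever $|x-j|\le\omega/2$ for an integer $j$. So $f$ is smooth.

For $y\in(0,1)$, the function $w'$ varies on $[y,\psi(y)]$ by at most
\begin{equation}\label{eq:var}
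\max|w''|\cdot\max w\le Cb(a+b)\le(a+b)/4 .
\end{equation}
Differentiating \eqref{eq:force},
\[
\theta f''(x)=w'(y)-w'(x)-\frac{w'(y)(\theta+w'(y))}{1+w'(y)} .
\]
Hence $|f''|\le Cb^2/\theta\le1$. After the argument and the value are rescaled by $\omega$, the function $\psi$ has uniform Gevrey bounds on $[0,1]$, and $\psi'\ge1/2$. By the inverse function theorem in Gevrey classes \cite{komatsu}, $\psi^{-1}$ has such bounds too. So the derivative bounds of Assumption~\ref{as:smooth} hold with $R=c\theta\omega$.

\emph{Step 2: The error bound.} For $y\in[0,1]$, let $S(y)=\int_0^1w'(y+tw(y))\,dt$. Then
\[
\theta f'(\psi(y))=-w(y)(\theta+S(y)).
\]
The function $S$ is nonincreasing. It equals $a$ on $[0,1/8]$ and $-b$ on $[1-\omega,1]$. So $S(y_0)=-\theta$ for some $y_0\in[1/8,1-\omega]$.

Because $\varphi$ is even and unimodal, $-w''\ge\omega^{-1}\min\{a-w',w'+b\}$. If $S(y)\ge(a-b)/2$, then \eqref{eq:var} shows that this minimum is at least $(a-w')/4$ on $[y,\psi(y)]$. Otherwise it is at least $(w'+b)/4$ there. Differentiating $S$, we get
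\[
-S'\ge\frac{\min\{a-S,S+b\}}{8\omega}.
\]
This is at least $a/8$ wherever $|S+\theta|\le a/4$. Thus $|S(y)+\theta|\ge a|y-y_0|/8$ on $[0,1]$. By concavity, $w(y)\ge(a/3)\min\{y,1-y\}$. So \eqref{eq:eb} holds with $\mu=ca^2\omega$. The only critical point in $(0,1)$ is the local minimizer $\psi(y_0)$.

We now truncate. With a fixed Gevrey cutoff, blend $f'$ on $[1/40,1/20]$ into the constant $-\gamma/20$, and keep that value to the left. Similarly, blend $f'$ on $M+1+[-\omega/4,-\omega/8]$ into the constant $\gamma\omega/4$, and keep that value to the right. The bounds above persist, with smaller constants $c$. Now $f$ is bounded below, and its saddle points are $1,\dots,M$.

\emph{Step 3: A decaying quantity.} We follow an orbit up to its first iterate beyond $M+1/2$, so the truncation plays no role. Put
\[
d_k=x_k-\psi(x_{k-1}),\qquad I_k=d_k\big(d_k+2w(x_{k-1})\big).
\]
Choose $\cQ$, of half-side $r=\min\{R,cb\omega\}$, so that $x_{-1}\in[1/8,1/4]$ and $0<d_0\le b\omega/20$ on it. Then $I_0\le(b\omega)^2/4$, and $\Delta=(M+2)/R^2$ is admissible. By \eqref{eq:force},
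\[
d_{k+1}=\beta\big(\psi^{-1}(x_k)-x_{k-1}\big).
\]
So all $d_k$ are positive, and $x_k$ increases. We show by induction that $I_{k+1}\le\beta I_k$.

Suppose first that $y=x_{k-1}$ and $x_k$ lie in the same interval $[j,j+1)$. Let $y'=\psi^{-1}(x_k)$, and let $m=d_k/(y'-y)\in[z_-,z_+]$ be the mean slope of $\psi$ on $[y,y']$. Then
\[
d_{k+1}=\beta d_k/m,\qquad w(y')=w(y)+d_k-d_k/m,\qquad w(x_k)\le m\,w(y'),
\]
where the inequality follows from the concavity of $\psi$. Therefore
\[
I_{k+1}\le\beta I_k+\beta d_k^2\,\frac{(m-1)^2-\theta}{m^2}\le\beta I_k,
\]
because $(m-1)^2\le b^2=\theta-(b-a)(1-b)$.

Suppose next that $x_{k-1}<j\le x_k$ for an integer $j$, and translate so that $j=0$. Since $x_k+z_-|x_{k-1}|\le d_k\le\sqrt{I_0}$, both points lie in $[-\omega/2,\omega/2]$. Put
\[
U_k=x_k-z_-x_{k-1},\qquad W_k=x_k-z_+x_{k-1}.
\]
Whenever $|x_k|\le\omega/2$, we have $U_{k+1}=z_+U_k$ and $W_{k+1}=z_-W_k$. Here $d_k=U_k$ and $d_{k+1}=W_{k+1}$. Using $2a\le a+b\le2b$,
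\[
I_{k+1}=W_{k+1}(W_{k+1}+2ax_k)\le W_{k+1}U_{k+1}=\beta U_kW_k\le\beta U_k(U_k+2b|x_{k-1}|)=\beta I_k .
\]

\emph{Step 4: Passage times.} Fix a saddle point $j$, and again translate it to $0$. Each step has length at most $3b\omega\le\omega/4$. So the orbit, on its way to this point, has an index $k\ge1$ with $x_{k-1}\in[-\omega/2,-\omega/4]$. Then
\[
0<U_k=d_k\le\frac{I_k}{2w(x_{k-1})}\le\beta^k\,\frac{b\omega}2 .
\]
From then on, $U$ is multiplied by $z_+$ at each step until the first index $k'$ with $x_{k'}>\omega/2$. At that index $U_{k'}\ge bx_{k'}\ge b\omega/2$. Hence $z_+^{k'-k}\ge\beta^{-k}$, that is, $k'\ge\nu k$.

Applying this at $j=1,\dots,M$, we find that the last exit index satisfies $k'\ge\nu^M$. In the original coordinates $x_{k'-1}\le M+1/8$, while a later iterate exceeds $M+1/2$. So $T_\varepsilon\ge k'$ for $\varepsilon\le1/8$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:gd}}\label{app:gd}
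Using Gevrey cutoffs, fix even functions $F,G,\chi$ on $\bR$ with the following properties for $t\ge0$.
\begin{itemize}
\item $F'(t)\ge-t$, with equality on $[0,1/4]$, and $F'(t)=t$ for $t\ge2$. The only positive zero of $F'$ is $1$, and $F''(1)>0$.
\item $G(0)=0$ and $G'\ge0$, with $G'(t)=3t$ on $[0,2]$ and $G'(t)=0$ for $t\ge3$.
\item $\chi$ is nonincreasing, equals $1$ on $[0,1/4]$, and vanishes for $t\ge1/2$.
\end{itemize}
Define
\[
f(x)=\sum_iF(x_i)+\sum_{j<i}\chi(x_j)G(x_i),
\]
where the subscripts now denote coordinates. This is a sum of at most $n^2$ fixed functions of at most two variables. So Assumption~\ref{as:smooth} holds with $R=c$ and $L=Cn^2$, where we take $C\ge10$. With $m_i=\sum_{j<i}\chi(x_j)$,
\begin{equation}\label{eq:partial}
\partial_if=F'(x_i)+m_iG'(x_i)+\chi'(x_i)\sum_{l>i}G(x_l).
\end{equation}

\emph{Step 1: The landscape.} Suppose that $\|\nabla f(x)\|\le g_0$, where $g_0$ is a small absolute constant. The first and last terms in \eqref{eq:partial} never have opposite signs. So if $m_i=0$, then $x_i$ is within $C|\partial_if|$ of $\{0,\pm1\}$. Starting from $i=1$, we keep $m_i=0$ up to and including the first index $j$ at which $x_j$ is near $0$, if there is one.

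For $i>j$ we have $m_i\ge1$, and hence $|F'(x_i)+m_iG'(x_i)|\ge|x_i|$. We show by downward induction that $|x_i|\le|\partial_if|$ for these $i$. If this holds for all $l>i$, then $\sum_{l>i}G(x_l)\le3g_0^2/2$. So $|x_i|\le g_0+Cg_0^2<1/4$. Then $\chi'(x_i)=0$, and \eqref{eq:partial} gives the claim.

Thus $x$ is within $C\|\nabla f(x)\|$ of a point $(\pm1,\dots,\pm1,0,\dots,0)$, and all such points are critical. This proves \eqref{eq:eb} with $\mu=c$. The points with no zero coordinate are local minimizers. The others have second derivative $-1$ along their first zero coordinate, and $f$ takes $n$ values on them. On a cube centered at the origin with $r=\min\{R,1/8\}$ we may take $\Delta=O(n^2)$. Theorem~\ref{thm:main} now gives the claim about the heavy ball.

\emph{Step 2: The slow trajectory.} Let $t_k=\sum_{j<k}\eta_j$, and let $k_i$ be the first iteration at which the $i$th coordinate exceeds $1/4$ in modulus. Before $k_i$, each step multiplies this coordinate by
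\[
1+\eta_k(D_k)_{ii}(1-3m_i)\in[0,e^{\eta_k}].
\]
Before $k_{i-1}$ we have $m_i\ge1$, so the factor is at most $e^{-2\vartheta\eta_k}$. In particular $k_i\ge k_{i-1}$, and we may assume that all $k_i$ are finite. Then
\[
t_{k_1}\ge\log2,\qquad t_{k_i}-t_{k_{i-1}}\ge2\vartheta\,t_{k_{i-1}}.
\]
Hence $k_n\ge Lt_{k_n}\ge(1+2\vartheta)^{n-1}$. Before $k_n$, the iterate is at distance at least $3/4$ from every local minimizer. \hfill$\square$

\end{document}
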